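# A Sharp $s^{3/2}$ Barrier for Rank-Based Subset Selection in Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressing the ranks of the response on the predictors is a standard way to select variables in a single index model (SIM). For subgaussian predictors under the linearity condition, the guarantees for such methods require $n\gtrsim s^2\log p$ observations to find $s$ relevant predictors among $p$. We determine how far this can be improved. The sharp order of the smallest recoverable coefficient is $\sqrt{\log p/n}+s/n$, so the sample size for equally strong predictors is $s^{3/2}+s\log p$. The lower bound needs no computational assumption and covers every procedure based on the Gram matrix of the predictors and ranks, including exhaustive best subset selection and all penalized versions. It holds for every nonconstant nondecreasing transformation of a linear model with normal errors, with covariance arbitrarily close to the identity. The splicing algorithm attains the bound in polynomial time once its information criterion includes a cubic term. Sample splitting needs only $s\log^2(np)$ observations, so reducing the data to one Gram matrix costs a polynomial factor.

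## 1 Introduction

A single index model relates a response $Y\in\mathbb R$ to predictors $X\in\mathbb R^p$ through
$$Y=g(b^\top X,e),\tag{1}$$
where the link $g$ is unknown and the error $e$ is independent of $X$. We suppose that $b$ has $s$ nonzero entries and seek its support $\mathcal A^\star$ from $n$ independent observations. When $\mathbb E[X\mid b^\top X]$ is linear, least squares identifies the direction of $b$ despite the unknown link (Li and Duan, 1989). Replacing responses by ranks also removes moment conditions on the error.

Wang et al. (2012) and Wang and Zhu (2015) combine this idea with penalization. Rejchel and Bogdan (2020) prove that thresholded RankLASSO is consistent for subgaussian predictors when $n\gtrsim s^2\log p$. Tang et al. (2023) apply the splicing method of Zhu et al. (2020) to the ranks. Their algorithm, RankABESS, runs in polynomial time, and their theory assumes $s^2\log p=o(n)$. For Gaussian predictors, by contrast, the optimal order is $s\log p$ under suitable conditions on the covariance and link (Neykov, Lin and Liu, 2016; Neykov, Liu and Cai, 2016). One might expect a finer analysis to give $s\log p$ for best subset selection in general.

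We show that the correct order is $s^{3/2}+s\log p$. The starting point is known: misspecified least squares with $s$ regressors can have bias of order $s/n$ (Mammen, 1993; Cattaneo et al., 2019; Chang et al., 2023; Lin et al., 2024). Those results concern particular estimators, and the corrections in the last three papers use individual observations. They leave open whether another penalty, search strategy or correction computed from the same cross products could avoid the loss.

Our main result rules this out, even for a correctly specified SIM with exact linearity. We construct irrelevant predictors that are asymptotically exchangeable with a relevant one in the law of the entire Gram matrix. We then prove a matching upper bound for splicing. The same example shows that the sparsity exponent $1/2$ cannot be raised for the information criterion or the asymptotic normality theorem of Tang et al. (2023).

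Section 2 gives the setting and Section 3 the procedures. Section 4 states the results, Section 5 presents the example, and Section 6 concludes. Proofs are in Appendices A and B.

## 2 Notation and Settings

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A set used as a subscript selects coordinates or a submatrix. The letter $C$ denotes a sufficiently large absolute constant.

Let $\mathbf X$ be the $n\times p$ design matrix. Let $F$ and $F_n$ be the population and empirical distribution functions of $Y$. The rank vector $t$ has entries $t_i=F_n(y_i)-1/2$. Put
$$\widehat\Sigma=\mathbf X^\top\mathbf X/n,\qquad q=\mathbf X^\top t/n,\qquad l_n(\beta)=\|t-\mathbf X\beta\|^2 .$$
For a set $\mathcal A$, let $l_n(\mathcal A)$ be the minimum of $l_n$ over vectors supported in $\mathcal A$. The minimizer for $\mathcal A^\star$ is the oracle estimator $\widehat\beta^o$.

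### 2.2 Identification of Index Direction

We assume throughout:

**(A)** $\mathbb EX=0$, and $\mathbb E[X\mid b^\top X]$ is linear in $b^\top X$.

This is the linearity condition as stated by Rejchel and Bogdan (2020). It implies the version for the relevant predictors in Tang et al. (2023). With $\Sigma=\mathbb EXX^\top$ and $T=F(Y)-1/2$, conditioning on the index gives
$$\mathbb E[XT]=\Sigma\beta^\star,\qquad \beta^\star=\kappa b,\qquad \kappa=\mathbb E[T\,b^\top X]/b^\top\Sigma b .$$
Signal strength is measured on the scale of $\beta^\star$.

## 3 Methodology

A **Gram procedure** is any selector, possibly randomized, that uses the data only through
$$\mathbf G=[\mathbf 1,t,\mathbf X]^\top[\mathbf 1,t,\mathbf X].$$
It may know $s$, the link and the signal strength, and it has unlimited computing time. The loss $l_n$ is a function of $\mathbf G$. Hence the class contains exhaustive best subset selection and RankABESS. It also contains the rank versions of LASSO, SCAD, MCP and the adaptive, thresholded and square-root LASSO, with any tuning computed from $\mathbf G$.

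For the upper bound we keep the iteration of RankABESS and change its threshold and criterion. Let $\beta$ be the least squares fit on $\mathcal A$, and put $r=q-\widehat\Sigma\beta$. A *splice of size $k$* removes the $k$ members of $\mathcal A$ with the smallest $\widehat\Sigma_{jj}\beta_j^2$ and adds the $k$ nonmembers with the largest $r_j^2/\widehat\Sigma_{jj}$. Ties are broken arbitrarily.

**Algorithm 1 (splicing with a cubic penalty).** The inputs are $s_{\max}$, $k_{\max}\ge1$ and $\Lambda$.

1. For each size $1,\dots,s_{\max}$, start from any set of that size. Try feasible splices of sizes $1,\dots,k_{\max}$ and accept the first that lowers $l_n$ by more than $\log p$. Repeat until none does.
2. Among the resulting sets, return the one minimizing
$$\mathrm{IC}(\mathcal A)=l_n(\mathcal A)+\Lambda\big(|\mathcal A|\log p+|\mathcal A|^3/n\big).$$

Since $0\le l_n(\mathcal A)\le n/4$, fewer than $n$ splices are accepted at each size when $p\geq 2$. The running time is therefore polynomial.

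For comparison we use iterative hard thresholding (Blumensath and Davies, 2009) on fresh batches, which is not a Gram procedure.

**Algorithm 2 (sample splitting).** Form $K=\lceil\log n\rceil$ disjoint batches of size $\lfloor n/K\rfloor$. Compute the ranks, $q^j$ and $\widehat\Sigma^j$ within batch $j$. Starting from $\beta^0=0$, obtain $\beta^j$ by keeping the $s$ largest entries in absolute value of $\beta^{j-1}+q^j-\widehat\Sigma^j\beta^{j-1}$. Return the support of $\beta^K$.

## 4 Theory

Fix $s\le s_{\max}\le p$. Let $\mathcal P(s,\lambda,\delta)$ be the class of laws satisfying (1), (A) and the following conditions.

**(B1)** $\|\Sigma_{\mathcal B,\mathcal B}-I\|\le\delta$ whenever $|\mathcal B|\le3s_{\max}$.

This plays the role of the spectral conditions (C1) and (C2) of Tang et al. (2023). We do not fix the variances at exactly one, which is immaterial for methods that standardize the columns.

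**(B2)** $\mathbb E\exp(v^\top X)\le\exp(2\|v\|^2)$ for all $v$.

Tang et al. (2023) ask only marginal subgaussianity of the irrelevant predictors. The joint condition makes our lower bound stronger and our upper bounds narrower.

**(B3)** $\beta^\star$ has exactly $s$ nonzero entries, each at least $\lambda$ in absolute value.

For $\delta\le 3/4$, the inequality $\beta^{\star\top}\Sigma\beta^\star\le\mathbb ET^2\le1/4$ gives $\|\beta^\star\|\le1$. Thus $s^{-1/2}$ is the largest possible order of $\lambda$.

Define
$$\lambda_n=\sqrt{\frac{\log p}{n}}+\frac sn .$$
Theorem 1 shows that no Gram procedure works below this level.

**Theorem 1.** *Let $f:\mathbb R\to\mathbb R$ be nondecreasing and nonconstant, and let $0<\delta<1$. There is $c=c(f,\delta)>0$ with the following property. Suppose that $n,s\ge1/c$, $p\ge2s$ and*
$$0<\lambda\le c\min\{\lambda_n,s^{-1/2}\}.$$
*Then for every Gram procedure $\widehat{\mathcal A}$ there is a law in $\mathcal P(s,\lambda,\delta)$ under which*
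$$\mathbb P(\widehat{\mathcal A}=\mathcal A^\star)\le\delta .$$
*This law can be chosen with $\|\Sigma-I\|\le\delta$ and $Y=f(b^\top X+e)$, where $e$ is normal.*

**Remark 1.** The theorem includes the linear, Tobit and probit models. In the probit model every transformation of the response lies in the span of $\mathbf 1$ and $t$, so replacing ranks by other scores does not help. If a method computes from $\mathbf G$ one candidate of each size, as splicing does, its candidate of size $s$ is a Gram procedure. No rule for choosing among the candidates can then help, including cross-validation.

Theorem 2 shows that splicing attains the bound.

**Theorem 2.** *Let $\delta\le0.19$, $n\ge Cs_{\max}\log p$, $\Lambda\ge C$ and $\lambda\ge C\sqrt\Lambda\,\lambda_n$. Under every law in $\mathcal P(s,\lambda,\delta)$, with probability at least $1-C/p$, the set $\mathcal A^\star$ uniquely minimizes $\mathrm{IC}$ among sets of size at most $s_{\max}$, and Algorithm 1 returns it.*

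**Remark 2.** Condition (C6) of Tang et al. (2023) requires $\lambda^2\gtrsim s\log p\log\log n/n+\sqrt{\log p/n}$. For constant $\Lambda$, Theorem 2 requires $\lambda^2\gtrsim\log p/n+s^2/n^2$ and drops $s^2\log p=o(n)$. Asymptotically, taking $\Lambda=\log\log n$ avoids choosing a constant, at the cost of that factor.

The term $s/n$ comes from the reduction to $\mathbf G$, as the next result shows.

**Theorem 3.** *Let $\delta\le0.19$ and $\lambda\ge C\log(np)/\sqrt n$. Under every law in $\mathcal P(s,\lambda,\delta)$, Algorithm 2 returns $\mathcal A^\star$ with probability at least $1-C/p$.*

Substituting $\lambda=c/\sqrt s$ in the three theorems gives the sample sizes.

**Corollary 1.** *Fix $0<\delta\le0.19$ and take $c$ from Theorem 1. Let $\lambda=c/\sqrt s$, $n,s\ge1/c$, $p\ge2s$ and $s_{\max}=O(s)$. If $n\le\max\{s^{3/2},s\log p\}$, every Gram procedure has worst-case success probability at most $\delta$. Success probability $1-C/p$ is achieved by Algorithm 1 with $\Lambda=C$ when $n\gtrsim s^{3/2}+s\log p$, and by Algorithm 2 when $n\gtrsim s\log^2(np)$.*

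Finally, consider the criterion of Tang et al. (2023),
$$\mathrm{GIC}(\mathcal A)=n\log l_n(\mathcal A)+|\mathcal A|\log p\log\log n,$$
and their asymptotic normality theorem, which takes $s=o(n^{1/2})$. Neither extends to a larger power of $n$, even for nearly the strongest signals.

**Theorem 4.** *Fix $\delta>0$. Let $n\to\infty$ with $p\ge2s$, $s=o(n^{2/3})$ and $\lambda=o(s^{-1/2})$.*

1. *If $s^2/(n\log p\log\log n)\to\infty$, there are laws in $\mathcal P(s,\lambda,\delta)$ under which, with probability tending to one, adding an irrelevant predictor to $\mathcal A^\star$ lowers the GIC.*
2. *If $s^2/n\to\infty$, there are laws in $\mathcal P(s,\lambda,\delta)$ and $j\in\mathcal A^\star$ for which $\sqrt n(\widehat\beta^o_j-\beta^\star_j)\to\infty$ in probability.*

## 5 A Least Favorable Example

Let $W,\varepsilon$ be independent standard normals. Let $F_0$ be the distribution function of $f(W+\varepsilon)$, and put $T_0=F_0(f(W+\varepsilon))-1/2$. This is a bounded, nondecreasing, nonconstant function of $W+\varepsilon$. Hence $\mathbb E[T_0\mid W]$ is a bounded, increasing, Lipschitz function of $W$, and it is not affine. Write
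$$\mathbb E[T_0\mid W]=\mathbb ET_0+\kappa_0W+c_0\psi(W),$$
where $\kappa_0=\mathbb EWT_0=\mathbb E\varepsilon T_0>0$, $c_0>0$, and $\psi$ is Lipschitz with
$$\mathbb E\psi(W)=\mathbb EW\psi(W)=0,\qquad \mathbb E\psi(W)^2=1.$$

Fix an integer $m\ge1$. Take an integer $d\le s-2$ and a number $a>0$, depending on $n$, such that
$$d\to\infty,\qquad a\to0,\qquad d^{3/2}/n=o(a^2).\tag{2}$$
Set $\alpha=\sqrt{d/n}$, $c_1=c_0/\sqrt m$, $\rho=c_1/\kappa_0$ and $\pi=\rho d/n$.

**Parameters.** Draw independent $\gamma,\phi_0,\dots,\phi_m\sim N(0,I_d)$ once, and put
$$\theta=\gamma/\sqrt n,\qquad\theta_0=a\phi_0/\sqrt d,\qquad\theta_k=a\phi_k/\sqrt d+a\rho\,\theta\quad(1\le k\le m).$$

**One observation.** Draw the following independently: $\omega$ uniform on $\{0,1\}$; $J$ uniform on $\{1,\dots,m\}$; standard normal scalars $W,\varepsilon,\zeta,\eta,\xi_0,\dots,\xi_m$; and standard normal vectors $Z^0,Z',Z''$ of dimensions $d$, $s-d-2$ and $p-s-m$. Define
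$$Z=\sqrt2\,\omega Z^0,\qquad U=W+\sqrt2(1-\omega)\|\theta\|\zeta,\qquad Y=f(U+\theta^\top Z+\varepsilon),$$
$$\chi_0=\pi\varepsilon+\sqrt{1-\pi^2}\,\eta,\qquad\chi_k=\sqrt m\,\mathbb I(J=k)(1-2\omega)\psi(W)\quad(1\le k\le m),$$
$$V_k=a\chi_k+\sqrt{1-a^2}\,\xi_k,\qquad D_k=V_k+\theta_k^\top Z\quad(0\le k\le m).$$
The observed predictors are
$$X=\Big(U-\frac{a\mathbf 1^\top Z}{\sqrt d}-\frac{a\mathbf 1^\top Z'}{\sqrt s},\ Z,\ Z',\ D_0,\dots,D_m,\ Z''\Big).\tag{3}$$

The first $s$ coordinates, ending with $D_0$, are relevant, and $D_1,\dots,D_m$ are decoys. For a decoy, the covariance of $\chi_k$ with the rank is about $-c_1$ when $\omega=1$ and $c_1$ when $\omega=0$. These cancel in the population. Fitting $Z$, however, removes $d$ degrees of freedom from the first group only. This leaves a sample partial covariance near $ac_1d/n$, the same as that of $D_0$. The imbalance could still show in the cross products with $Z$, and the term $a\rho\theta$ in $\theta_k$ is chosen to cancel it there. Appendix A proves that nothing else in $\mathbf G$ reveals it.

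## 6 Conclusion and Discussion

Rank-based best subset selection is rate optimal among Gram procedures, and splicing computes it down to that threshold. The sample size exponent can be lowered from $2$ to $3/2$, and no further within this class. Keeping logarithmically many Gram matrices, from separate batches, lowers it to $1$.

We have not found the sharp constant, or the threshold when a fixed number of separate Gram matrices is kept. Our example also relies on large fluctuations of $\|Z\|$, and it makes no claim about Gaussian or log-concave predictors.

## Appendix A: Proofs of the Lower Bounds

We use three standard facts. Distances between laws are total variation distances.

- **(F1)** By Pinsker's inequality, $N(\mu,I)$ and $N(\mu',I)$ are within $\|\mu-\mu'\|$, and $N(0,A)$ and $N(0,A')$ are within $C\|A^{-1/2}A'A^{-1/2}-I\|_F$.
- **(F2)** For $d\le N-4$, the first $d$ coordinates of a uniform unit vector in $\mathbb R^N$ are within $2(d+3)/(N-d-3)$ of $N(0,I_d/N)$ (Diaconis and Freedman, 1987).
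- **(F3)** $\mathbb P(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990).

Stochastic orders refer to the joint law of the parameters and the sample. We repeatedly use that a conditional distance of $o_p(1)$ gives a joint distance of $o(1)$. By (2), $d\alpha=o(\sqrt n)$.

### A.1 The model and its moments

Fix the parameters and put $\Delta=U-W+\theta^\top Z$. For either value of $\omega$, its law is $N(0,2\|\theta\|^2)$. Thus $\omega,J,W,\varepsilon,\Delta$ are independent, and $Y=f(W+\Delta+\varepsilon)$.

We have $\|F-F_0\|_\infty=O(\|\theta\|)$, and Gaussian smoothing of a bounded function is Lipschitz. Integrating out $\varepsilon$, or $W$ in the last case, shows that the means of
$$T,\quad T^2,\quad TW,\quad T\psi(W),\quad T\varepsilon\tag{4}$$
differ from their counterparts for $T_0$ by $O(\|\theta\|)=O_p(\alpha)$.

**Lemma 1.** *If $\lambda=o(a\min\{d/n,s^{-1/2}\})$, then with probability tending to one over the parameters, the example belongs to $\mathcal P(s,\lambda,\delta)$ and has the form required in Theorem 1.*

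*Proof.* Put $L=U+\theta^\top Z+a\pi V_0$ and $e=\varepsilon-a\pi V_0$, so that $Y=f(L+e)$. The pair $(e,V_0)$ is normal and uncorrelated. The predictors involve $(\varepsilon,\eta,\xi_0)$ only through $V_0$, so $e$ is independent of $X$.

Let $\widetilde X=(U,Z,Z',V_0,\dots,V_m,Z'')$. Then $X=A\widetilde X$ with $\|A-I\|=O_p(a)$. The vector $\widetilde X$ is centered with covariance $\operatorname{diag}(1+\|\theta\|^2,1,\dots,1)$, so $\|\Sigma-I\|=o_p(1)$. Given $(\omega,J)$, the variable $v^\top X$ is a centered function of standard normals with Lipschitz constant at most $(\sqrt2+o_p(1))\|v\|$. Gaussian concentration gives (B2).

Since $\omega$ is independent of $(L,W,J)$, we have $\mathbb E[V_k\mid L]=0$ for $k\ge1$. Given $\omega$, the other coordinates of $\widetilde X$ are centered and jointly normal with $L$, so their conditional means are linear in $L$. Averaging with $\mathbb P(\omega=1\mid L)=1/2$ proves (A).

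By (3), $L=b^\top X$, where the nonzero blocks of $b$ are
$$1,\qquad a\mathbf 1/\sqrt d+\theta-a\pi\theta_0,\qquad a\mathbf 1/\sqrt s,\qquad a\pi .$$
Here $\|\theta-a\pi\theta_0\|_\infty=O_p(\sqrt{\log d/n})=o_p(a/\sqrt d)$ by (2). Also $\kappa=\kappa_0+O_p(\alpha)$ by (4). This proves (B3). ∎

From now on $U,\varepsilon,\eta,\xi_k,\chi_k,V_k,D_k$ denote sample columns, and $Z$ is the $n\times d$ sample matrix. Put $H=[\mathbf 1,U,t]$ and $\mathbf e_3=(0,0,1)^\top$. Let $\Omega$ be the second moment matrix of $(1,W,T_0)$, which is nonsingular.

By (F3), $t$ is within $O_p(1)$ of $(F(y_i)-1/2)_i$ in Euclidean norm. Chebyshev's inequality and (4) therefore give, for $j,k\ge1$,
$$\begin{aligned}H^\top H/n&=\Omega+O_p(\alpha),& H^\top\varepsilon/n&=\kappa_0\mathbf e_3+O_p(\alpha),\\ H^\top\chi_k&=O_p(\sqrt n),&\chi_j^\top\chi_k&=n\mathbb I(j=k)+O_p(\sqrt n).\end{aligned}\tag{5}$$

Let $\mathcal I=\{i:\omega_i=1\}$, $N=|\mathcal I|$ and $w=(Z\theta+\varepsilon)_{\mathcal I}$. Write $\langle x,x'\rangle=x_{\mathcal I}^\top x'_{\mathcal I}/N$. In the same way, with errors $O_p(\alpha)$,
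$$\begin{aligned}\langle H,H\rangle&\approx\Omega,&\langle w,w\rangle&\approx1,&\langle H,w\rangle&\approx\kappa_0\mathbf e_3,\\ \langle H,\chi_k\rangle&\approx-c_1\mathbf e_3,&\langle\chi_k,w\rangle&\approx0,&\langle\chi_j,\chi_k\rangle&\approx\mathbb I(j=k).\end{aligned}\tag{6}$$

### A.2 Projection on the columns of $Z$

Put $S=Z^\top Z/n$, $Q=Z(Z^\top Z)^{-1/2}$ and $\Pi=I-QQ^\top$. Then $\|S-I\|=O_p(\alpha)$. The rows of $Q$ outside $\mathcal I$ vanish, and we omit them when convenient. Given $\mathcal I$, the matrix $Q$ is a uniform orthonormal $d$-frame in $\mathbb R^N$, independent of $S$. Define
$$\gamma'=Q^\top\varepsilon,\qquad h=Q^\top w=S^{1/2}\gamma+\gamma'.$$
The vector $\gamma'$ is standard normal and independent of $(Z,\gamma)$.

Let $\mathcal H$ consist of $\mathcal I$, $S$, $(W_i,J_i,w_i)_{i\in\mathcal I}$ and $(U_i,y_i)_{i\notin\mathcal I}$. It determines $H$ and the matrix $B$ formed by the rows of $[H,\chi_1,\dots,\chi_m]$ in $\mathcal I$.

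**Lemma 2.** *The law of $(\mathcal H,\gamma,\gamma',Q^\top B)$ is within $o(1)$ of the following law. The marginal of $\mathcal H$ is unchanged. The vectors $\gamma,\gamma'$ and a matrix $\Gamma\in\mathbb R^{d\times N}$ have independent standard normal entries given $\mathcal H$, and*
$$Q^\top B=h\frac{w^\top B}{\|w\|^2}+\frac1{\sqrt N}\Gamma\Big(I-\frac{ww^\top}{\|w\|^2}\Big)B.\tag{7}$$

*Proof.* First condition on $(\mathcal I,S,\gamma,\gamma')$. The direction of $w$ is uniform and independent of its length, and $\|w\|^2-\|h\|^2$ is chi-square with $N-d$ degrees of freedom. That density is unimodal with maximum $O_p(n^{-1/2})$. Since $\|h\|^2=\operatorname{tr}(S+I)+O_p(\sqrt d)$, replacing $\|h\|^2$ by the trace changes the law of $w$ by $O_p(\alpha)$.

The only other dependence of $\mathcal H$ on $(\gamma,\gamma')$ is through the variance $1+2\|\gamma\|^2/n$ of $U_i$ for $i\notin\mathcal I$. By (F1), replacing it by $1+2d/n$ costs $O_p(\sqrt n\cdot\sqrt d/n)=O_p(\alpha)$. So the law of $(\mathcal H,(\gamma,\gamma'))$ is within $o(1)$ of the product of its two marginals.

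Now condition on $(\mathcal H,\gamma,\gamma')$. By rotation invariance, $Q$ is uniform subject to $Q^\top w=h$. Choose orthonormal vectors $o_0=w/\|w\|,o_1,\dots,o_{m+3}$, determined by $\mathcal H$, whose span contains the columns of $B$. Put $z_j=Q^\top o_j$. Given $z_0,\dots,z_{j-1}$, the vector $z_j$ is distributed as $(I-\sum_{i<j}z_iz_i^\top)^{1/2}$ times the first $d$ coordinates of a uniform unit vector in $\mathbb R^{N-j}$. Each $\|z_i\|^2$ is $O_p(d/n)$. By (F1) and (F2), this conditional law is within $O_p(d/n)$ of $N(0,I_d/N)$. Replacing these finitely many conditional laws gives (7). ∎

Let $G_0$ be the Gram matrix of $[H,Z]$. Put $\chi=[\chi_0,\dots,\chi_m]$, $D=[D_0,\dots,D_m]$ and
$$\Phi=(\alpha/a)S^{-1/2}Q^\top D .$$

**Lemma 3.** *(i) The law of $(G_0,\Phi)$ is within $o(1)$ of the law of $G_0$ paired with an independent standard normal matrix.*

*(ii) For all $0\le k\le m$,*
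$$H^\top\Pi H/n=\Omega+O_p(\alpha),\quad H^\top\Pi\chi_k=c_1d\,\mathbf e_3+O_p(\sqrt n),\quad\chi^\top\Pi\chi=(n-d)I+O_p(\sqrt n).$$

*Proof.* Work under the law in Lemma 2, condition on $\mathcal H$, and use an eigenbasis of $S$ with eigenvalues $\sigma_l$. The rows of $[\gamma,\gamma',Q^\top B]$ are independent centered normal vectors. For columns $x,x'$ of $B$, (7) gives
$$\operatorname{Cov}\big((Q^\top x)_l,(Q^\top x')_l\big)=\langle x,x'\rangle+\frac{\langle x,w\rangle\langle x',w\rangle}{\langle w,w\rangle}\Big(\frac{\sigma_l+1}{\langle w,w\rangle}-1\Big),$$
$$\operatorname{Cov}\big((Q^\top x)_l,\gamma_l\big)=\sqrt{\sigma_l}\,\langle x,w\rangle/\langle w,w\rangle .$$
Let $A_l\in\mathbb R^3$ be row $l$ of $Q^\top H$. By (6), for $j,k\ge1$ and with errors $O_p(\alpha)$ uniformly in $l$,
$$\begin{aligned}\operatorname{Var}(A_l)&\approx\Omega+\kappa_0^2\mathbf e_3\mathbf e_3^\top,&\operatorname{Cov}(A_l,\gamma_l)&\approx\kappa_0\mathbf e_3,\\ \operatorname{Cov}\big(A_l,(Q^\top\chi_k)_l\big)&\approx-c_1\mathbf e_3,&\operatorname{Cov}\big((Q^\top\chi_j)_l,(Q^\top\chi_k)_l\big)&\approx\mathbb I(j=k).\end{aligned}\tag{8}$$

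(i) The vectors $\phi_k$, $Q^\top\xi_k$ and $Q^\top\eta$ are independent standard normals, independent of the variables in Lemma 2. Column $k$ of $\Phi$ is
$$\phi_k+\frac{\alpha\sqrt{1-a^2}}aS^{-1/2}Q^\top\xi_k+\alpha\big\{S^{-1/2}Q^\top\chi_k+\rho\gamma\,\mathbb I(k\ge1)\big\}.$$
For $k\ge1$, the covariance of $A_l$ with coordinate $l$ of the braces is
$$(-c_1+\rho\kappa_0)\mathbf e_3+O_p(\alpha)=O_p(\alpha).$$
For $k=0$ it is $O_p(\pi)$, because $Q^\top\chi_0=\pi\gamma'+\sqrt{1-\pi^2}\,Q^\top\eta$.

The $d$ independent rows of $[Q^\top H,\Phi]$ thus have covariances within $O_p(\alpha^2/a^2)$ of $\operatorname{diag}(\operatorname{Var}(A_l),I_{m+1})$. The latter matrices have eigenvalues bounded away from zero with probability tending to one. By (F1), using them instead costs
$$O_p(\sqrt d\,\alpha^2/a^2)=O_p\big(d^{3/2}/(na^2)\big)=o_p(1).$$
Since $G_0$ is a function of $(\mathcal H,Q^\top H)$, this proves (i).

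(ii) Summing over the independent rows in (8) gives $\|Q^\top H\|_F^2=O_p(d)$ and, for $j,k\ge1$,
$$H^\top QQ^\top\chi_k=-c_1d\,\mathbf e_3+O_p(d\alpha+\sqrt d),\qquad\chi_j^\top QQ^\top\chi_k=d\,\mathbb I(j=k)+O_p(d\alpha+\sqrt d).$$
By Lemma 2 these orders hold under the true law. Subtracting from (5) proves the claims that do not involve $\chi_0$.

Next, $H^\top\Pi\eta=O_p(\sqrt n)$ and
$$\pi H^\top\Pi\varepsilon=\pi\{n\kappa_0\mathbf e_3+O_p(n\alpha+d)\}=c_1d\,\mathbf e_3+O_p(d\alpha).$$
Finally, $\chi_0$ is standard normal and independent of $(Z,\chi_1,\dots,\chi_m)$. This gives the remaining entries of $\chi^\top\Pi\chi$. ∎

### A.3 Exchangeability

**Lemma 4.** *The law of $\mathbf G$ is within $o(1)$ of a law invariant under permutations of $D_0,\dots,D_m$.*

*Proof.* The inverses below exist with probability tending to one. Put
$$E=\Pi H(H^\top\Pi H)^{-1/2},\qquad\Psi=\chi^\top(\Pi-EE^\top)\chi,\qquad\nu=c_1d\,(H^\top\Pi H)^{-1/2}\mathbf e_3 .$$
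The vector $\nu$ is a function of $G_0$. Lemma 3(ii) gives $E^\top\chi_k=\nu+O_p(1)$ and $\|\nu\|^2=O_p(d^2/n)=o_p(\sqrt n)$. Hence $\Psi^{1/2}=\sqrt{n-d}\,I+O_p(1)$.

Complete the columns of $E$ and $(\Pi-EE^\top)\chi\Psi^{-1/2}$ to an orthonormal basis of the range of $\Pi$, without using the $\xi_k$. In this basis $\Pi D$ has coordinate matrix $R=aM+\sqrt{1-a^2}\,\Xi$, where $\Xi$ is standard normal and independent of $(G_0,\Phi,M)$. We compare $M$ with $M^\circ$:
$$M=\begin{pmatrix}E^\top\chi\\ \Psi^{1/2}\\0\end{pmatrix},\qquad M^\circ=\begin{pmatrix}\nu\mathbf 1^\top\\ \sqrt{n-d}\,I_{m+1}\\0\end{pmatrix}.$$
Since $\|M-M^\circ\|_F=O_p(1)$ and $a\to0$, (F1) lets us replace $M$ by $M^\circ$ at cost $o(1)$. By Lemma 3(i), we may then make $\Phi$ standard normal and independent of $(G_0,\Xi)$ at cost $o(1)$.

The triple $(G_0,\Phi,R)$ determines the Gram matrix of $[H,Z,D]$. Indeed, it determines $Q^\top H$ and $Q^\top D$, and
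$$Z^\top D=\sqrt n\,S^{1/2}Q^\top D,\qquad D^\top D=D^\top QQ^\top D+R^\top R,$$
$$H^\top D=H^\top QQ^\top D+(H^\top\Pi H)^{1/2}R_{1:3},$$
where $R_{1:3}$ denotes the first three rows.

Apply one permutation to the columns of $\Phi$, the columns of $R$, and rows $4,\dots,m+4$ of $R$. This preserves the modified law. Its effect on the Gram matrix is to permute the $D_k$.

It remains to add $Z'$ and $Z''$. They are independent standard normal matrices, so by rotation invariance the conditional law of the enlarged Gram matrix depends only on the Gram matrix of $[H,Z,D]$. This step and the fixed change of the first column in (3) commute with permutations of $D$. Neither increases total variation distance. ∎

### A.4 Proof of Theorem 1

Suppose that no $c$ works. Then there is a sequence with $n,s\to\infty$ and $\lambda=o(\min\{\lambda_n,s^{-1/2}\})$, along which some Gram procedure succeeds with probability above $\delta$ under all the stated laws. After passing to a subsequence, one of two cases holds.

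*Case 1: $\lambda=o(s/n)$.* Since $\min\{s,n/\sqrt s\}\le n^{2/3}$, we have $n\lambda=o(\min\{s,n^{2/3}\})$. Choose $d\to\infty$ with $n\lambda=o(d)$ and $d=o(\min\{s,n^{2/3}\})$. Let $a\to0$ slowly enough that (2) and the hypothesis of Lemma 1 hold.

Fix $m>1/\delta$ and place $D_0,\dots,D_m$ in uniformly random order. Exact recovery requires locating $D_0$. By Lemma 4, the average success probability is at most $1/(m+1)+o(1)$. With Lemma 1 this is a contradiction.

*Case 2: $\lambda=o(\sqrt{\log p/n})$.* We use the classical argument of Wainwright (2009). Take $X\sim N(0,I)$ and $e\sim N(0,1)$. Let $b_1=1$, and give the value $2\lambda/\kappa_0$ to $b_2,\dots,b_{s-1}$ and to one uniformly chosen coordinate in $\{s,\dots,p\}$.

Since $s\lambda^2\to0$, the argument for (4) gives $\kappa\to\kappa_0$. These laws therefore eventually belong to the class. Their pairwise Kullback–Leibler divergences for the whole sample are at most $4n\lambda^2/\kappa_0^2=o(\log p)$, and there are at least $p/2$ of them. By Fano's inequality the average success probability tends to zero, again a contradiction. ∎

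### A.5 Proof of Theorem 4

Use the example with $f(x)=x$, $m=1$ and no $Z'$, and let $Z''$ fill the remaining coordinates. For part 1, take $d=s-2$ and subtract a further $aD_0/\sqrt s$ from the first predictor. For part 2, take $d=s-3$ and subtract $a(D_0+D_1)/\sqrt s$, which makes $D_1$ relevant too.

Let $a\to0$ so slowly that (2) holds, $\lambda=o(a/\sqrt s)$, and the assumed divergence persists after multiplication by $a^2$. The proof of Lemma 1 shows that the law belongs to $\mathcal P(s,\lambda,\delta)$ with probability tending to one.

In both parts, the relevant columns together with $D_1$ span the same space as $[Z,U,V_0,V_1]$. By Lemma 3(ii), the Gram matrix of $\Pi[U,V_0,V_1]$ has diagonal entries $n\{1+O_p(\alpha)\}$ and off-diagonal entries $O_p(\sqrt n)$. Moreover,
$$U^\top\Pi t=n\{\kappa_0+O_p(\alpha)\},\qquad V_1^\top\Pi t=ac_1d+O_p(\sqrt n).$$
In the regression of $t$ on this space, the coefficient of $U$ is therefore $\kappa+O_p(\alpha)$, and that of $V_1$ is
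$$\widehat\vartheta=\{1+o_p(1)\}\,ac_1d/n .$$

In part 1, adding $D_1$ lowers $l_n$ by $\{1+o_p(1)\}n\widehat\vartheta^2$. As $l_n(\mathcal A^\star)\le n/4$, it lowers $n\log l_n$ by at least four times as much. This exceeds $\log p\log\log n$ with probability tending to one.

In part 2, the error of the oracle coefficient of $D_1$ is $\widehat\vartheta+O_p(a\alpha/\sqrt s)=\widehat\vartheta+o_p(n^{-1/2})$, and $\sqrt n\,\widehat\vartheta\to\infty$ in probability.

Both conclusions hold on average over the parameters, and hence along some deterministic sequence of admissible parameters. ∎

## Appendix B: Proofs of the Upper Bounds

**Lemma 5.** *Under (A) and (B2), for fixed unit vectors $v,v'$ and $1\le x\le n$, with probability at least $1-Ce^{-x}$,*
$$|v^\top(q-\Sigma\beta^\star)|+|v^\top(\widehat\Sigma-\Sigma)v'|\le C\sqrt{x/n}.$$

*Proof.* The second term is bounded by Bernstein's inequality. In the first, replacing $F_n$ by $F$ costs at most $\|F_n-F\|_\infty(v^\top\widehat\Sigma v)^{1/2}$, which (F3) and the same inequality control. What remains is a centered average of independent copies of the subgaussian variable $Tv^\top X$. ∎

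Apply Lemma 5 on $1/4$-nets of the sparse unit spheres. When $n\ge Cs_{\max}\log p$ and $\delta\le0.19$, this gives, with probability at least $1-C/p$,
$$\|\widehat\Sigma_{\mathcal B,\mathcal B}-I\|\le1/5\quad\text{for all }|\mathcal B|\le3s_{\max}.\tag{9}$$

**Lemma 6.** *Let $r^o=q-\widehat\Sigma\widehat\beta^o$. If $n\ge Cs_{\max}\log p$ and $\delta\le0.19$, then with probability at least $1-C/p$,*
$$\|\widehat\beta^o-\beta^\star\|_\infty+\|r^o\|_\infty\le C_0\lambda_n,$$
*where $C_0$ is an absolute constant.*

*Proof.* Write $\star$ for the subscript $\mathcal A^\star$. Put $z=q-\widehat\Sigma\beta^\star$, $\Delta=\widehat\beta^o-\beta^\star$ and $z'=(\widehat\Sigma-\Sigma)\Delta$. By Lemma 5 and nets, $\|z_\star\|$ and all norms $\|(\widehat\Sigma-\Sigma)_{\mathcal B,\mathcal B}\|$ with $\mathcal B=\mathcal A^\star\cup\{j\}$ are at most $C\sqrt{(s+\log p)/n}$. Since $\Delta_\star=\widehat\Sigma_{\star,\star}^{-1}z_\star$, (9) gives
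$$\|z'_\star\|+\|z'\|_\infty\le C(s+\log p)/n\le C\lambda_n .$$
The normal equations yield
$$\Delta_\star=\Sigma_{\star,\star}^{-1}(z_\star-z'_\star),\qquad r^o_j=z_j-z'_j-\Sigma_{j,\star}\Delta_\star .$$
Up to $C\lambda_n$, each coordinate of $\Delta$ and $r^o$ thus equals $v^\top z$ for a deterministic $v$ of bounded norm. Apply Lemma 5 to these at most $2p$ vectors with $x=2\log p$. ∎

### B.1 Proof of Theorem 2

Work on the events of (9) and Lemma 6. Put $\ell=\min_{j\in\mathcal A^\star}|\widehat\beta^o_j|$ and $\tau=\|r^o\|_\infty$. For large $C$ we have $\ell\ge\lambda/2$ and $\tau\le C_0\lambda_n\le\ell/20$.

Let $\mathcal A\ne\mathcal A^\star$ have size at most $s_{\max}$ and least squares fit $\beta$. Put $\Delta=\beta-\widehat\beta^o$. Let $\mathcal M=\mathcal A^\star\setminus\mathcal A$ and $\mathcal F=\mathcal A\setminus\mathcal A^\star$ have sizes $k$ and $k'$.

*The criterion.* Since $r^o$ vanishes on $\mathcal A^\star$,
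$$\frac{l_n(\mathcal A)-l_n(\mathcal A^\star)}n=\Delta^\top\widehat\Sigma\Delta-2\Delta^\top r^o\ge0.8\|\Delta\|^2-2\tau\|\Delta_{\mathcal F}\|_1\ge0.8k\ell^2-1.25k'\tau^2 .$$
If $k'>k$, the penalty divided by $n$ rises by at least $\Lambda(k'-k)\lambda_n^2/2$. Then $\{\mathrm{IC}(\mathcal A)-\mathrm{IC}(\mathcal A^\star)\}/n$ is at least
$$k(0.8\ell^2-1.25\tau^2)+(k'-k)(\Lambda\lambda_n^2/2-1.25\tau^2)>0 .$$
If $k'\le k$, then $k\ge1$ and the penalty divided by $n$ falls by at most $3\Lambda k\lambda_n^2$. The difference is then at least $k(0.8\ell^2-1.25\tau^2-3\Lambda\lambda_n^2)>0$. So $\mathcal A^\star$ is the unique minimizer.

*The iteration.* Let $|\mathcal A|=s$, so that $k=k'\ge1$. Put $h=\|\widehat\beta^o_{\mathcal M}\|\ge\sqrt k\,\ell$. The vector
$$r=q-\widehat\Sigma\beta=r^o-\Delta-(\widehat\Sigma-I)\Delta$$
vanishes on $\mathcal A$, so $\|\Delta_{\mathcal A}\|\le h/20+\|\Delta\|/5$. Together with $\|\Delta\|\le h+\|\Delta_{\mathcal A}\|$, this gives $\|\Delta\|\le21h/16$. Therefore
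$$\|\beta_{\mathcal F}\|\le5h/16,\qquad\|r_{\mathcal M}\|\ge h-\|\Delta\|/5\ge59h/80 .$$

Suppose the splice of size one removes $i$ and adds $j$. Put $x=\widehat\Sigma_{ii}^{1/2}|\beta_i|$ and $y=\widehat\Sigma_{jj}^{-1/2}|r_j|$. Comparing with averages over $\mathcal F$ and $\mathcal M$ gives
$$x^2\le1.2(5/16)^2h^2/k,\qquad y^2\ge(59/80)^2h^2/(1.2k).$$
Thus $x\le0.51y$ and $y^2\ge0.45\ell^2$.

Set coordinate $i$ of $\beta$ to zero and coordinate $j$ to $r_j/\widehat\Sigma_{jj}$. By (9), $|\widehat\Sigma_{ij}|\le(\widehat\Sigma_{ii}\widehat\Sigma_{jj})^{1/2}/4$. Even before refitting, the loss therefore falls by at least
$$n(y^2-x^2-xy/2)\ge0.48ny^2\ge n\ell^2/5>\log p .$$
Hence the run at size $s$ can stop only at $\mathcal A^\star$, and the criterion selects that set. ∎

### B.2 Proof of Theorem 3

Since $s\lambda^2\le1$, each batch size is at least a large multiple of $s\log(np)$. So with probability at least $1-C/p$, the bound in (9) holds in all batches for sets of size at most $3s$.

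Define a comparison sequence by $\bar\beta^0=\beta^\star$ and
$$\bar u^j=\bar\beta^{j-1}+q^j-\widehat\Sigma^j\bar\beta^{j-1},$$
where $\bar\beta^j$ equals $\bar u^j$ on $\mathcal A^\star$ and zero elsewhere. Then
$$\bar u^j-\beta^\star=(I-\Sigma)(\bar\beta^{j-1}-\beta^\star)+z^j,\qquad z^j=q^j-\Sigma\beta^\star-(\widehat\Sigma^j-\Sigma)\bar\beta^{j-1}.$$
Unrolling and using (B1), each coordinate of $\bar u^j-\beta^\star$ is $\sum_{l\le j}v_l^\top z^l$ with deterministic $v_l$ and $\|v_l\|\le5^{l-j}$. At most $pK^2$ vectors occur.

Batch $l$ is independent of $\bar\beta^{l-1}$. While $\|\bar\beta^{l-1}\|\le2$, Lemma 5 and a union bound give $|v_l^\top z^l|\le C\|v_l\|\sqrt{K\log(np)/n}$. By induction, with probability at least $1-C/p$,
$$\|\bar u^j-\beta^\star\|_\infty\le\lambda/11\quad\text{for all }j\le K.\tag{10}$$
The induction continues because (10) implies $\|\bar\beta^j\|\le12/11$.

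Let $u^j$ be the vector thresholded by Algorithm 2, and let $\mathcal A$ be the set it keeps. Define $\mathcal M$ and $\mathcal F$ as before, so that $|\mathcal M|=|\mathcal F|$. By (9),
$$\eta:=\|(u^j-\bar u^j)_{\mathcal A\cup\mathcal A^\star}\|\le\|\beta^{j-1}-\bar\beta^{j-1}\|/5 .$$
Thresholding gives $\|u^j_{\mathcal M}\|\le\|u^j_{\mathcal F}\|$, while (10) gives $\|\bar u^j_{\mathcal F}\|\le\|\bar u^j_{\mathcal M}\|/10$. Hence $0.9\|\bar u^j_{\mathcal M}\|\le\sqrt2\,\eta$, and
$$\|\beta^j-\bar\beta^j\|\le\eta+\|\bar u^j_{\mathcal M}\|+\|\bar u^j_{\mathcal F}\|\le3\eta\le\tfrac35\|\beta^{j-1}-\bar\beta^{j-1}\| .$$
It follows that $\|\beta^K-\bar\beta^K\|\le(3/5)^K\le n^{-1/2}<\lambda/2$. By (10), the $s$-sparse vector $\beta^K$ is nonzero throughout $\mathcal A^\star$. ∎
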